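# Regularity of Tensor Product Approximations to Minimizers of Convex Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Hilbert's nineteenth problem under a rank constraint. A scalar variational integral on a torus, with a smooth, uniformly convex integrand of quadratic growth, is restricted to a tensor format. We prove that every stationary point within a fixed $H^1$ distance of the unconstrained minimizer is smooth, and analytic if the integrand is analytic. The distance and all bounds are independent of the format, the ranks, and the singular values. Without the distance condition, smoothness holds for all such integrands and all ranks if and only if each tensor factor depends on at most two variables. With three variables in one factor, the unique constrained minimizer can fail to be $C^1$. For quadratic energies with bounded measurable coefficients, it can then be unbounded already at rank two.

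**Keywords** Low-rank approximation · Elliptic regularity · Hilbert's nineteenth problem · Singular minimizers

**Mathematics Subject Classification** 15A69 · 35B65 · 41A63 · 49N60

## 1 Introduction

Low-rank methods treat a function of many variables as a tensor. The variables are divided into $N\ge2$ groups, which in the periodic case means

$$\mathbb T^d=\mathbb T^{d_1}\times\dots\times\mathbb T^{d_N},\qquad \mathbb T=\mathbb R/2\pi\mathbb Z,$$

and the function is approximated by a short sum of products $u^1(x_1)\cdots u^N(x_N)$. Uschmajew [22] proved that best $L^2$ approximations in the canonical and Tucker formats are as smooth as their target. In applications to differential equations, however, the target is unknown. The approximation is computed by minimizing an energy over a set of low-rank functions, see, e.g., [4, 8].

We consider real-valued functions and energies of the form

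$$E(w)=\int_{\mathbb T^d}F(x,Dw)\,dx,\qquad Dw=(w,\nabla w). \tag{1.1}$$

Unless stated otherwise, $F\in C^\infty(\mathbb T^d\times\mathbb R^{1+d})$, and the derivatives $a=\nabla_zF$ and $A=\nabla_z^2F$ satisfy

$$\lambda I\le A(x,z)\le\Lambda I,\qquad |\nabla_xa(x,z)|\le\Lambda(1+|z|) \tag{1.2}$$

with $0<\lambda\le\Lambda$. No product structure of $F$ is assumed. The energy has a unique minimizer $u\in H^1$. By the solution of Hilbert's nineteenth problem [5, 18], $u$ is smooth, and it is analytic if $F$ is [14, 17]. Does this remain true when a rank constraint is imposed?

Neither existing argument answers this question. The proof in [22] rests on an explicit integral formula for the factors, which is not available for (1.1). The proof of De Giorgi uses local truncations, which do not preserve rank. Moreover, the factors solve a coupled elliptic system whose size grows with the rank, and such systems need not have regular solutions.

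We give the following answer.

1. There is an $\varepsilon>0$, depending only on $F$, such that every constrained stationary point $g$ with $\|g-u\|_{H^1}\le\varepsilon$ is smooth. Its Sobolev norms are bounded independently of the format and the ranks (Theorem 4.2). The same holds in the analytic category (Theorem 4.4). In particular, minimizers converge to $u$ in $C^\infty$ as all ranks tend to infinity. For quadratic energies, the Sobolev bounds need no distance condition (Theorem 4.1).
2. If $d_n\le2$ for all $n$, every stationary point is smooth (Theorem 5.1). For any other partition and any sufficiently large $r$, there is an integrand whose unique minimizer of rank at most $r$ is not $C^1$ (Theorem 5.4).
3. If some $d_n\ge3$, the De Giorgi–Nash theorem for measurable coefficients fails at rank two (Theorem 6.1).

The closest earlier results concern $L^2$ approximation or a fixed rank. Hackbusch [12] and Ali and Nouy [1, 2] estimate truncated singular value decompositions in stronger norms. Lewin [15] and Koch and Lubich [13] prove regularity at fixed rank for multiconfiguration equations, whose principal part is a sum of operators acting on one factor each. Existence of constrained minimizers is treated in [7]. We know of no earlier rank-independent regularity theory for nonlinear energies.

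Singular solutions of elliptic systems go back to De Giorgi [6], and singular minimizers of smooth convex vectorial integrals to Nečas. Examples of the latter in three dimensions are due to Šverák and Yan [20] and to Mooney and Savin [16]. A rank constraint produces only special vectorial integrands, namely averages of scalar ones, so we need a different construction.

## 2 The Main Idea

Tori and spheres carry normalized measure. We write $\|\cdot\|_s$ for the $H^s$ norm, so that $\|Dw\|_s=\|w\|_{s+1}$, and $(\cdot,\cdot)_0$ for the $L^2$ inner product. The index $n$ refers to a group of variables, and $\nu\in\{1,\dots,d\}$ to a single coordinate.

Let $\mathcal T$ be the algebraic tensor product of the spaces $H^1(\mathbb T^{d_n})$. For a linear map $B$ on $H^1(\mathbb T^{d_n})$, let $B^{(n)}$ denote its action on the $n$th factor.

**Definition 2.1** A set $\mathcal M\subseteq\mathcal T$ is a *format* if $B^{(n)}\mathcal M\subseteq\mathcal M$ for all $n$ and $B$. A function $g\in\mathcal T$ is *stationary* if

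$$E'(g)[B^{(n)}g]=0\quad\text{for all $n$ and $B$.}\tag{2.1}$$

Bounds on the canonical, Tucker, tensor train, hierarchical, or tensor network ranks all define formats. A local minimizer on a format is stationary, because $g+tB^{(n)}g$ stays in the format. Critical points in the usual parameter spaces are stationary too: replacing each factor $u^n_k$ by $u^n_k+tBu^n_k$ gives the same variation. No full-rank assumption is involved.

Our starting point is that a Fourier multiplier in one coordinate is an admissible $B$. The underlying fact, that operators on one factor produce tangent vectors, is familiar from dynamical low-rank approximation [3, 13].

**Lemma 2.2** *Let $g$ be stationary and $p=Dg$. For a bounded even function $b:\mathbb Z\to\mathbb R$, let $b_\nu$ be the multiplier with symbol $b(\xi_\nu)$. Then*

$$(a(\cdot,p),\,b_\nu p)_0=0. \tag{2.2}$$

*Proof* The multiplier acts on one factor and commutes with $D$. Hence (2.2) is a case of (2.1). □

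The method of difference quotients uses only such multipliers.

**Lemma 2.3** *Every stationary $g$ satisfies $\|g\|_2\le C$, where $C$ depends only on $F$.*

*Proof* The choice $b=1$ gives $\lambda\|p\|_0\le\|a(\cdot,0)\|_0$. Let $\delta_h$ be the difference quotient in direction $\nu$. The choice $b(t)=|e^{iht}-1|^2/h^2$ gives $(\delta_h[a(\cdot,p)],\delta_hp)_0=0$. By (1.2),

$$\lambda\|\delta_hp\|_0\le\Lambda(1+\|p\|_0).$$

Now let $h\to0$. □

It follows that $a(\cdot,p)\in H^1$. By dominated convergence of the Fourier series, (2.2) extends to symbols of at most quadratic growth.

In general, Lemma 2.3 is false with $H^3$ in place of $H^2$, as Sect. 5 will show. To go further near $u$, we localize in frequency instead of in space. We use (2.2) twice: once to show that very high frequencies are negligible, and once to linearize the equation around the remaining ones.

## 3 Truncated Sobolev Norms

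For $\xi\in\mathbb Z^d$, let $|\xi|$ be the maximum norm, and let $\Pi_k$ be the projection onto the frequencies $|\xi|\le k$. Given an integer $s\ge1$ and a real number $k\ge1$, let $L_\nu$ be the multiplier with symbol

$$\Big(\frac{i\xi_\nu}{1+i\xi_\nu/k}\Big)^s .$$

The modulus of this symbol lies between $2^{-s/2}\min(|\xi_\nu|,k)^s$ and $\min(|\xi_\nu|,k)^s$.

The next lemma combines standard estimates of Moser and Friedrichs.

**Lemma 3.1** *Let $s\ge2$, and let $q:\mathbb T^d\to\mathbb R^{1+d}$ be smooth with $|q|+|\partial_\nu q|\le M$. Then*

$$\|\partial_\nu^s[a(\cdot,q)]-A(\cdot,q)\partial_\nu^sq\|_0\le C(1+\|q\|_{s-1}), \tag{3.1}$$

$$\|L_\nu[a(\cdot,q)]-A(\cdot,q)L_\nu q\|_0\le C(1+\|q\|_{s-1}), \tag{3.2}$$

*where $C$ depends only on $F$, $M$, and $s$. For a smooth matrix function $G(x)$, any $s\ge1$, and any $q\in H^{s-1}$,*

$$\|L_\nu(Gq)-GL_\nu q\|_0\le C(G,s)\|q\|_{s-1}. \tag{3.3}$$

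*Proof* The difference in (3.1) is a sum of bounded functions multiplied by products $\prod_j\partial_\nu^{m_j}(\partial_\nu q)$, possibly empty, with $\sum_jm_j\le s-2$. The Gagliardo–Nirenberg product estimate [21, Chap. 13, Sect. 3], applied to $\partial_\nu q\in L^\infty\cap H^{s-2}$, gives (3.1).

Write $L_\nu=J\partial_\nu^s$. The operator $J$ is convolution in direction $\nu$ with the probability density $\kappa(t)=k^st^{s-1}e^{-kt}/(s-1)!$ on $t>0$. Integration by parts gives

$$[J,G]\partial_\nu w(x)=\int_0^\infty\Big(\kappa'(t)\big(G(x-te_\nu)-G(x)\big)-\kappa(t)\,\partial_\nu G(x-te_\nu)\Big)w(x-te_\nu)\,dt .$$

Since $\int t|\kappa'|\,dt$ does not depend on $k$, we get

$$\|[J,G]\partial_\nu w\|_0\le C_s\|\partial_\nu G\|_{L^\infty}\|w\|_0.$$

Take $w=\partial_\nu^{s-1}q$. With $G=A(\cdot,q)$ and (3.1), this proves (3.2). With the Leibniz rule and a density argument, it proves (3.3). □

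For a stationary $g$ and $p=Dg$, define

$$\mu(K)=\sum_{|\xi|\le K}(1+|\xi|)|\hat p(\xi)|,\qquad Y_s(k)=1+\Big(\sum_\xi\min(|\xi|,k)^{2s}|\hat p(\xi)|^2\Big)^{1/2}.$$

The following is our central estimate. It assumes nothing about the frequencies above $K$. In particular, $p$ is not assumed to be bounded.

**Lemma 3.2** *Let $g$ be stationary, $s\ge2$ an integer, $k\ge1$, and $K=k^{1+1/s}$. If $\mu(K)\le M$, then $Y_s(k)\le C$, where $C$ depends only on $F$, $M$, and $s$.*

*Proof* Write $Y=Y_s(k)$. Both $\Pi_kp$ and $\Pi_Kp$ satisfy the hypothesis of Lemma 3.1.

*Step 1: frequencies above $K$.* Put $q=\Pi_kp$ and $h=p-q$. Then

$$\|q\|_s\le CY,\qquad\|h\|_0\le k^{-s}Y.$$

Let $h_\nu$ be the part of $p$ with frequencies $|\xi_\nu|>k$. From (2.2) with $b(t)=t^2\mathbf 1_{|t|>k}$ we obtain

$$(\partial_\nu[a(\cdot,p)],\,\partial_\nu h_\nu)_0=0. \tag{3.4}$$

Let $a_\nu$ be the partial derivative of $a(x,z)$ in the $\nu$th spatial coordinate. The chain rule gives

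$$\partial_\nu[a(\cdot,p)]=A(\cdot,p)\partial_\nu h+\partial_\nu[a(\cdot,q)]+R,$$

$$R=a_\nu(\cdot,p)-a_\nu(\cdot,q)+\big(A(\cdot,p)-A(\cdot,q)\big)\partial_\nu q .$$

We have $|R|\le C|h|$. Where $|h|\le1$, this follows from the smoothness of $F$, and where $|h|>1$, from (1.2). Furthermore, $\|\partial_\nu(h-h_\nu)\|_0\le k\|h\|_0$. By (3.1) and the frequency support of $h_\nu$,

$$|(\partial_\nu[a(\cdot,q)],\partial_\nu h_\nu)_0|\le k^{1-s}\|\partial_\nu^s[a(\cdot,q)]\|_0\|\partial_\nu h_\nu\|_0\le Ck^{1-s}Y\|\partial_\nu h_\nu\|_0 .$$

Insert these bounds into (3.4) and use $A\ge\lambda I$. The result is $\|\partial_\nu h_\nu\|_0\le Ck^{1-s}Y$. Every $\xi$ with $|\xi|>K$ has a coordinate with $|\xi_\nu|>K$. Therefore

$$k^s\|p-\Pi_Kp\|_0\le C\frac kK\,Y=Ck^{-1/s}Y. \tag{3.5}$$

*Step 2: linearization.* Now put $q=\Pi_Kp$. The operator $L_\nu$ has norm at most $k^s$, and $a$ is Lipschitz in $z$. Hence (3.2) implies

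$$\|L_\nu[a(\cdot,p)]-A(\cdot,q)L_\nu p\|_0\le C\big(1+\|q\|_{s-1}+k^s\|p-q\|_0\big).$$

By (2.2), $L_\nu[a(\cdot,p)]$ is orthogonal to $L_\nu p$. Thus the right-hand side also bounds $\lambda\|L_\nu p\|_0$. Summing over $\nu$ and using (3.5), we find

$$Y\le C\big(1+\|q\|_{s-1}+k^{-1/s}Y\big).$$

Interpolation and $K^{s-1}=k^{s-1/s}$ give

$$\|q\|_{s-1}\le\|\Pi_kp\|_{s-1}+CK^{s-1}k^{-s}Y\le CY^{1-1/s}+Ck^{-1/s}Y .$$

Consequently $Y\le CY^{1-1/s}+Ck^{-1/s}Y$. For $k\ge k_0(F,M,s)$, the last term can be absorbed, and $Y$ is bounded. For $k<k_0$, we have $Y\le1+k_0^s\|p\|_0$. □

## 4 Regularity with Rank-Independent Bounds

### 4.1 Quadratic Energies

We begin with approximation in an energy norm, where the target may have finite smoothness.

**Theorem 4.1** *Let $A(x)$ be smooth, symmetric, and positive definite. Let $u\in H^{s+1}$ for an integer $s\ge0$, and let $g$ be stationary for*

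$$E(w)=\tfrac12\big(AD(w-u),D(w-u)\big)_0.$$

*Then $\|g\|_{s+1}\le C\|u\|_{s+1}$, where $C$ depends only on $A$ and $s$.*

*Proof* The proof of Lemma 2.2 gives $(A(p-Du),b_\nu p)_0=0$. The choice $b=1$ settles the case $s=0$. For $s\ge1$, we have $(L_\nu[A(p-Du)],L_\nu p)_0=0$. By (3.3) and induction,

$$\lambda\|L_\nu p\|_0\le C\|L_\nu Du\|_0+C\|p-Du\|_{s-1}\le C\|u\|_{s+1}.$$

Let $k\to\infty$ and sum over $\nu$. □

### 4.2 Nonlinear Energies

**Theorem 4.2** *Let $F$ be smooth and satisfy (1.2), and let $u$ minimize $E$ on $H^1(\mathbb T^d)$. There is an $\varepsilon=\varepsilon(F)>0$ such that every stationary $g$ with $\|g-u\|_1\le\varepsilon$ is smooth. For all $s\ge1$ and $0<\theta<1$, it satisfies*

$$\|g\|_s\le C(F,s),\qquad\|g-u\|_s\le C(F,s,\theta)\,\|g-u\|_1^\theta. \tag{4.1}$$

*Proof* Since $u$ is smooth,

$$M=1+\sum_\xi(1+|\xi|)|\widehat{Du}(\xi)|$$

is finite. We show that $\mu(K)\le M$ for all $K$.

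Suppose that $\mu(K)\le M$ for some $K\ge K_0\ge1$. Apply Lemma 3.2 with $s=d+3$ and $k=K^{s/(s+1)}\ge K^{1/2}$. For $1\le|\xi|\le2K$, we have $\min(|\xi|,k)\ge(|\xi|/2)^{1/2}$. The Cauchy–Schwarz inequality therefore gives

$$\mu(2K)-\mu(K_0)\le C\,Y_{d+3}(k)\Big(\sum_{|\xi|>K_0}|\xi|^{-d-1}\Big)^{1/2}\le C_1K_0^{-1/2},$$

with $C_1$ depending only on $F$. Fix $K_0$ so that the last expression is at most $1/2$. Next,

$$\mu(K_0)\le M-1+CK_0^{1+d/2}\|g-u\|_1 .$$

Choose $\varepsilon$ so that this is at most $M-1/2$. Then $\mu(K)\le M$ holds for $K=K_0$, and its validity for any $K\ge K_0$ implies its validity for $2K$. This proves the claim.

Lemma 3.2 now applies for all $s$ and $k$. Letting $k\to\infty$ gives the first bound in (4.1). The second follows by interpolation between $H^1$ and a sufficiently high Sobolev norm. □

*Remark 4.3* Let $\mathcal U_n(g)$ be the minimal subspaces with $g\in\bigotimes_n\mathcal U_n(g)$. Their elements are obtained by integrating $g$ against functions of the other variables, so they are as smooth as $g$ [22]. If $\phi\in\mathcal U_n(g)$ is a normalized singular vector with singular value $\sigma$, then $\|\phi\|_s\le\|g\|_s/\sigma$ [22, Sect. 5.3]. In the situation of Theorem 4.2, interpolation improves this to $\|\phi\|_s\le C(F,s,\delta)\sigma^{-\delta}$ for every $0<\delta\le1$.

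### 4.3 Analyticity

We use exponential Fourier weights, in the manner of Foias and Temam [9].

**Theorem 4.4** *Let $F$ satisfy (1.2) and be real analytic. There are $\varepsilon,\tau_0,C>0$, depending only on $F$, such that every stationary $g$ with $\|g-u\|_1\le\varepsilon$ satisfies*

$$\sum_\xi e^{2\tau_0|\xi|}\,|\hat g(\xi)-\hat u(\xi)|^2\le C\|g-u\|_1 .$$

*In particular, these functions extend holomorphically to a common complex neighborhood of $\mathbb T^d$.*

*Proof* We take $\varepsilon$ at most as large as in Theorem 4.2, so that $g$ is smooth. Since $u$ is analytic, Cauchy estimates give a $\tau_1>0$ such that $\sum_\xi e^{3\tau_1|\xi|}|\widehat{Du}(\xi)|<\infty$ and, for small $z$,

$$a(x,Du+z)-a(x,Du)=\sum_{|\beta|\ge1}c_\beta(x)z^\beta,\qquad\sum_\xi e^{3\tau_1|\xi|}|\hat c_\beta(\xi)|\le C^{|\beta|}.$$

Write the series as $A_0z+Q(z)$ with $A_0=A(\cdot,Du)$.

For $0\le\tau\le\tau_0\le\tau_1$ and $k\ge1$, put

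$$w(t)=(1+|t|)^de^{\tau\min(|t|,k)},\qquad\|h\|_w^2=\sum_\xi w(|\xi|)^2|\hat h(\xi)|^2 .$$

By Young's inequality, $\|h_1h_2\|_w\le C\|h_1\|_w\|h_2\|_w$, uniformly in $\tau$ and $k$. Let $h=D(g-u)$ and $X=\|h\|_w$. Then $\|Q(h)\|_w\le CX^2$ whenever $X\le c_0$, for a sufficiently small $c_0\le1$.

Let $W_\nu$ have the symbol $w(\xi_\nu)$. The mean value inequality gives

$$|w(t)-w(t')|\le C\Big(\tau+\frac1{1+|t'|}\Big)w(t')\,(1+|t-t'|)^{d+1}e^{\tau|t-t'|}.$$

Splitting the frequencies at $|\xi_\nu|=1/\tau_0$, we deduce

$$\|[W_\nu,A_0]h\|_0\le C\tau_0X+C(\tau_0)\|h\|_0 .$$

Since $g$ is smooth, (2.2) holds for the symbol $w^2$. Together with $E'(u)=0$, it yields

$$\big(W_\nu(A_0h+Q(h)),W_\nu h\big)_0=-\big(a(\cdot,Dg)-a(\cdot,Du),W_\nu^2Du\big)_0\le C\|h\|_0 .$$

Summation over $\nu$ shows that

$$X^2\le C(\tau_0+c_0)X^2+C(\tau_0)\|h\|_0\qquad\text{if }X\le c_0.$$

Fix $\tau_0$ and $c_0$ so small that the first term can be absorbed. For small $\varepsilon$, the bound $X\le c_0$ then implies $X^2\le C\|h\|_0\le c_0^2/4$. After decreasing $\varepsilon$ once more, (4.1) gives $X\le c_0$ at $\tau=0$. For fixed $k$, the quantity $X$ is continuous in $\tau$. Hence $X^2\le C\|h\|_0$ at $\tau=\tau_0$, and we let $k\to\infty$. □

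### 4.4 Error Estimates

An energy minimizer is almost as accurate in every Sobolev norm as in $H^1$, and it can be discretized with an error independent of the rank.

**Corollary 4.5** *Let $g$ minimize $E$ on a format $\mathcal M$. Assume that*

$$\eta:=\inf_{w\in\mathcal M}\|u-w\|_1\le\varepsilon\sqrt{\lambda/\Lambda},$$

*with $\varepsilon$ from Theorem 4.2.*

(i) *For all $s\ge1$ and $0<\theta<1$, we have $\|u-g\|_s\le C(F,s,\theta)\,\eta^\theta$.*

(ii) *Let $V_h$ be tensor products of finite-dimensional subspaces of the $H^1(\mathbb T^{d_n})$. Suppose that the $L^2$ projections $P_h$ onto $V_h$ satisfy*

$$\|w-P_hw\|_0+h\|w-P_hw\|_1\le Ch^{m+1}\|w\|_{m+1},\qquad0<h\le1.$$

*Then $0\le\inf_{\mathcal M\cap V_h}E-E(g)\le Ch^{2m}$, with $C$ independent of $\mathcal M$ and $h$.*

*Proof* By (1.2), $E(w)-E(u)$ lies between $\frac\lambda2\|w-u\|_1^2$ and $\frac\Lambda2\|w-u\|_1^2$. Hence $\|g-u\|_1\le\sqrt{\Lambda/\lambda}\,\eta$, which gives (i).

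By (4.1), $E'(g)$ is represented by a function $\varrho$ whose Sobolev norms are bounded independently of $\mathcal M$. We have $P_hg\in\mathcal M\cap V_h$ and

$$E(P_hg)-E(g)\le-(\varrho-P_h\varrho,\,g-P_hg)_0+\tfrac\Lambda2\|g-P_hg\|_1^2\le Ch^{2m}. \qquad\square$$

In the usual formats, the condition on $\eta$ holds once all ranks exceed a threshold, because $\mathcal M$ then contains a fixed Fourier truncation of $u$. Minimizers exist in the Tucker format [7]. In the canonical format they may fail to exist, and the corollary applies whenever they do.

## 5 Regularity Without a Distance Condition

### 5.1 Factors with at Most Two Variables

**Theorem 5.1** *Let $F$ be smooth and satisfy (1.2), and let $g$ be stationary. Suppose that for each $n$, either $d_n\le2$ or $\dim\mathcal U_n(g)\le1$. Then $g$ is smooth.*

*Proof* Assume $g\ne0$, fix $n$, and let $y$ denote the variables outside the $n$th group. Write $g=U(x_n)\cdot v(y)$, where the components of $U$ form a basis of $\mathcal U_n(g)$ and those of $v$ are orthonormal in $\bigotimes_{j\ne n}\mathcal U_j(g)$. By (2.1), $U$ solves the Euler–Lagrange system of the integrand

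$$G(x_n,U,P)=\int F\big(x_n,y;\ U\cdot v,\ P^Tv,\ (\nabla v)^TU\big)\,dy .$$

Since $v\in H^1$ is orthonormal, $G$ is twice continuously differentiable in $(U,P)$ and satisfies the analog of (1.2).

By Lemma 2.3, $U\in H^2$. Its first derivatives solve a linear uniformly elliptic system with bounded measurable coefficients, and with data bounded by $C(1+|U|+|\nabla U|)$. They are Hölder continuous, by Morrey's theorem if $d_n\le2$ [11, 17], and by the scalar theory if $U$ has one component [14].

Thus every $\mathcal U_n(g)$ consists of $C^{1,\alpha}$ functions. Then $v\in C^1$, so $G$ is smooth, and Schauder theory for systems shows that $U$ is smooth. □

### 5.2 A Singular Map

For the counterexample we need a singular critical point of an integrand of the special form

$$\tfrac12|P|^2+\sum_j\Phi_j(v_j\cdot P\omega_j),$$

with convex functions $\Phi_j$ of one variable. As in [16, 20], the map will be homogeneous of degree one. We obtain the $\Phi_j$ by duality.

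**Lemma 5.2** *There is an $r_*$ with the following property. For every $r\ge r_*$, there is a map $U:\mathbb R^3\to\mathbb R^r$, positively homogeneous of degree one and smooth away from the origin, with $U_1(x)=|x|$ and*

$$\Delta U+\sum_jv_j\,\partial_{\omega_j}\big[\Phi_j'(v_j\cdot\partial_{\omega_j}U)\big]=0 \tag{5.1}$$

*in distributions. Here the sum is finite, $v_j\in\mathbb R^r$, $\omega_j\in S^2$, and the $\Phi_j$ are convex polynomials.*

*Proof* One value of $r$ suffices, since zero components can be appended. It also suffices to prove (5.1) for $x\ne0$, because it is a divergence equation with bounded flux.

*Step 1: reduction to a cone.* Let $H_1=1,H_2,\dots,H_r$ be an orthonormal basis of real spherical harmonics of degrees $0,\dots,L$. Put $U_\alpha(x)=|x|H_\alpha(x/|x|)$. If $H_\alpha$ has degree $l$, then

$$\Delta U_\alpha=\big(2-l(l+1)\big)|x|^{-1}H_\alpha(x/|x|). \tag{5.2}$$

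Let $\varphi=\sum_{l\le L}\varphi_lP_l$ be a polynomial, expanded in Legendre polynomials. For $\omega\in S^2$, define $v(\omega)_\alpha=\varphi_lH_\alpha(\omega)/(2l+1)$, and write $t=\omega\cdot x/|x|$. The addition theorem gives $v(\omega)\cdot U=|x|\varphi(t)$. Since $\partial_\omega t=(1-t^2)/|x|$,

$$v(\omega)\cdot\partial_\omega U=q_\varphi(t),\qquad q_\varphi:=t\varphi+(1-t^2)\varphi'.$$

For a convex polynomial $\Phi$, the Funk–Hecke formula and integration by parts now yield

$$\int_{S^2}v(\omega)_\alpha\,\partial_\omega\big[\Phi'(v(\omega)\cdot\partial_\omega U)\big]\,d\omega=\frac{\gamma_l(\varphi,\Phi)}{2(2l+1)}\,|x|^{-1}H_\alpha(x/|x|), \tag{5.3}$$

where

$$\gamma_l(\varphi,\Phi)=-\varphi_l\int_{-1}^1\Phi'(q_\varphi)\big((1-t^2)P_l\big)'\,dt .$$

As a vector-valued function of $x\in S^2$, the integrand in (5.3) ranges in a finite-dimensional space of polynomials. By Carathéodory's theorem, the integral is a finite convex combination of its values. In view of (5.2), it is therefore enough to show that, for some $L$, the vectors $(\gamma_l(\varphi,\Phi))_{l\le L}$ generate all of $\mathbb R^{L+1}$ as a convex cone.

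*Step 2: a maximum principle.* Suppose that this fails for every $L$. For each $L$, separation gives numbers $T_0,\dots,T_L$, not all zero, such that $T\varphi=\sum_lT_l\varphi_lP_l$ satisfies

$$\int_{-1}^1\Phi'(q_\varphi)\big((1-t^2)T\varphi\big)'\,dt\le0 \tag{5.4}$$

for all admissible $\varphi$ and $\Phi$. Take $\Phi'(z)=(z+c)^{2j+1}$ with $c>\max|q_\varphi|$, normalize, and let $j\to\infty$. We find that

$$\big((1-t^2)T\varphi\big)'(t_0)\le0\quad\text{if $t_0$ is the only global maximum point of $q_\varphi$ on $[-1,1]$.} \tag{5.5}$$

Suppose that $w(x)=|x|\varphi(t)$ is convex. Then $w$ is sublinear, so $q_\varphi=\partial_\omega w\le w(\omega)=q_\varphi(1)$. Adding a small positive constant to $\varphi$ makes this maximum strict, since $q_1=t$. Hence (5.5) gives

$$T\varphi(1)\ge0\quad\text{if $|x|\varphi(t)$ is convex.} \tag{5.6}$$

This applies to $\varphi=1$ and to $\varphi=1\pm P_l/(1+l^2)$. Indeed, Bernstein's inequality shows that the restriction $h$ of such a function to any great circle satisfies $h+h''\ge0$. Thus $|T_l|\le(1+l^2)T_0$, and we may normalize so that

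$$T_0=1,\qquad|T_l|\le1+l^2. \tag{5.7}$$

Let $L\to\infty$ along a diagonal subsequence. We obtain an infinite sequence satisfying (5.7), for which (5.4) holds for all polynomials $\varphi$. By (5.7), $T$ is continuous on $C^\infty[-1,1]$. Hence (5.4)–(5.6) hold for all smooth $\varphi$. We also regard $T$ as a spherical harmonic multiplier on distributions on $S^2$, and identify zonal functions with functions of $t$.

*Step 3: the contradiction.* Let $\sigma(t)=\sqrt{1-t^2}$. We first show that $T\sigma$ is a nonnegative measure. Let $h\in C^\infty(S^2)$ have a convex homogeneous extension. Averaging $h$ over rotations about a point of $S^2$ preserves this convexity and the value of $Th$ at that point. So (5.6) gives $Th\ge0$ everywhere. Apply this to $h=(1-t^2+\delta t^2)^{1/2}$, whose extension is a norm, and let $\delta\to0$.

Next we show that this measure is supported at the poles. For a function $\kappa$ on $(-1,1)$, we have $q_{\sigma\kappa}=\sigma^3\kappa'$. Given $0<\delta<1$ and a sign $\pm$, choose a smooth nonincreasing function $\kappa_\delta$ with

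$$\kappa_\delta=\pm1\ \text{ where }\sigma\ge\delta,\qquad\kappa_\delta=-2\delta\,\mathrm{sgn}(t)/\sigma\ \text{ where }\sigma\le\delta/2 .$$

The function $\varphi_\delta=\sigma\kappa_\delta$ is constant near each endpoint, so it is smooth on $[-1,1]$. It satisfies $|\varphi_\delta\mp\sigma|\le5\delta$. Moreover, $q_{\varphi_\delta}\le0$, with equality where $\sigma\ge\delta$.

Fix $t_0$ with $\sigma(t_0)>\delta$. Choose a smooth $\kappa$ that equals $-\mathrm{sgn}(t)/\sigma$ near the endpoints, with $\kappa'(t_0)=0$ and $\kappa'<0$ elsewhere. Then (5.5) applies to $\varphi_\delta+\eta\sigma\kappa$ for every $\eta>0$. Letting $\eta\to0$, we get

$$\big((1-t^2)T\varphi_\delta\big)'\le0\quad\text{where }\sigma>\delta.$$

Now let $\delta\to0$, for both signs. It follows that $((1-t^2)T\sigma)'=0$ in distributions on $(-1,1)$, so $T\sigma=c/(1-t^2)$ there. Since $T\sigma$ is a finite measure, $c=0$.

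As $P_l(\pm1)=1$ for even $l$, we conclude that

$$T_l\int_{-1}^1\sigma P_l\,dt=\int_{-1}^1\sigma\,dt>0\qquad\text{for all even }l. \tag{5.8}$$

On the other hand, Legendre's equation gives

$$l(l+1)\int_{-1}^1\sigma P_l\,dt=\int_{-1}^1(t\sigma)'P_l\,dt.$$

This tends to zero, because $(t\sigma)'$ is integrable and $P_l\to0$ boundedly on $(-1,1)$. By (5.7), the left-hand side of (5.8) tends to zero as well, a contradiction. □

### 5.3 From Local Solutions to Global Minimizers

We now work with two groups, $x\in\mathbb T^3$ and $y\in\mathbb T$. Write $z=(z_0,z_x,z_y)$ for the argument of the integrand, and let $\Omega=\{|x|<1\}\subset\mathbb T^3$. The next lemma turns a local solution of the equation for the first factor into a global minimizer.

**Lemma 5.3** *Let $E_0$ have an integrand $F_0$ that is measurable in $(x,y)$ and $C^2$ in $z$, with $F_0$ and $\nabla_zF_0$ bounded at $z=0$. Assume that $\lambda I\le\nabla_z^2F_0\le\Lambda I$, and that $F_0=\frac12|z|^2$ for $x\notin\Omega$.*

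*Let $g_0=U(x)\cdot v(y)$, where $U\in H^1(\mathbb T^3;\mathbb R^r)$ is supported in $\Omega$ and $v$ has smooth orthonormal components. Suppose that*

(a) *$\nabla_zF_0(\cdot,Dg_0)$ is smooth for $x\ne0$, and all its $y$-derivatives are in $L^2$;*

(b) *$E_0'(g_0)[\psi\cdot v]=0$ for all smooth $\psi(x)$ supported in a fixed neighborhood of $0$.*

*Then there are a smooth function $f$ and a function $g$ of rank $r$, equal to $g_0$ on $\Omega\times\mathbb T$, such that $E(w)=E_0(w)-(f,w)_0$ satisfies*

$$E(w)-E(g)\ge\tfrac\lambda4\|w-g\|_1^2\quad\text{for all $w\in\mathcal T$ of rank at most $r$.} \tag{5.9}$$

*Proof* We identify functions with functionals through the $L^2$ inner product. By (a) and (b), $E_0'(g_0)[\psi\cdot v]=(h,\psi)_0$ for a smooth vector function $h(x)$ supported in $\overline\Omega$. The functional $\ell=E_0'(g_0)-h\cdot v$ is supported in $\overline\Omega\times\mathbb T$ and vanishes on all $\psi\cdot v$ with $\psi\in H^1$. By (a), $\ell[U\cdot\eta]=(k,\eta)_0$ for a smooth vector function $k(y)$. The components of $k$ are orthogonal to those of $v$, since $\ell[U_\alpha v_\beta]=0$.

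Choose $Z:\mathbb T^3\to\mathbb R^r$ with smooth orthonormal components supported outside $\overline\Omega$. For $t\ge1$, set

$$g=(U+tZ)\cdot v,\qquad f=h\cdot v+t^{-1}Z\cdot k+t(1-\Delta)(Z\cdot v).$$

Then $E'(g)=\ell-t^{-1}Z\cdot k$. This functional is bounded on $H^1$ uniformly in $t$. It vanishes on all functions $\psi\cdot v$ and $(U+tZ)\cdot\eta$.

Let $w$ have rank at most $r$, and put $e=w-g$. We claim that

$$|E'(g)[e]|\le Ct^{-1}\|e\|_1^2 \tag{5.10}$$

with $C$ independent of $t$ and $w$. This is clear if $\|e\|_0>t/2$. Otherwise the matrix

$$S=\iint w\,Zv^T\,dx\,dy=tI+\iint e\,Zv^T\,dx\,dy$$

satisfies $\|S^{-1}\|\le2/t$. Inserting a representation of $w$ with $r$ terms shows that $w=X^TS^{-1}Y$, where

$$X=\int wv\,dy=U+tZ+\int ev\,dy,\qquad Y=\int wZ\,dx=tv+\int eZ\,dx .$$

Define the projections

$$P\psi=(t^{-1}U+Z)\cdot\int\psi Z\,dx,\qquad Q\eta=v\cdot\int\eta v\,dy.$$

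They are bounded on $H^1$ uniformly in $t$, and they fix the components of $U+tZ$ and of $v$, respectively. Hence $(I-P)X$ and $(I-Q)Y$ have $H^1$ norms at most $C\|e\|_1$. The vanishing properties of $E'(g)$ give

$$E'(g)[e]=E'(g)\big[((I-P)X)^TS^{-1}(I-Q)Y\big],$$

and (5.10) follows. Finally, $E(w)-E(g)\ge E'(g)[e]+\frac\lambda2\|e\|_1^2$. This proves (5.9) for large $t$. □

### 5.4 Singular Minimizers

**Theorem 5.4** *Let $d_n\ge3$ for some $n$, and let $r\ge r_*$. There is a smooth integrand satisfying (1.2) for which $E$ has exactly one minimizer $g$ among the functions of canonical rank at most $r$. It is also the only minimizer of Tucker rank at most $(r,\dots,r)$. The function $g$ is Lipschitz continuous, but it belongs to neither $C^1$ nor $H^3$.*

*Proof* First let $N=2$ and $(d_1,d_2)=(3,1)$. Take $U$, $v_j$, $\omega_j$, and $\Phi_j$ from Lemma 5.2. Since $\nabla U$ is bounded, we may change the $\Phi_j$ outside a compact interval so that they remain smooth and convex and have bounded second derivatives. By adding terms with $\Phi_j=0$, we may also assume that the matrices $v_jv_j^T$ span all symmetric matrices.

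Choose a smooth curve $v:\mathbb T\to\mathbb R^r$ with $\int vv^T\,dy=I$ that equals $v_j$ on an interval $I_j$, the intervals being disjoint. To construct it, take a curve with these values that is supported in one half of the circle and has small $L^2$ norm. Then supply the missing positive definite part of the Gram matrix on the other half.

Let $\beta_j\ge0$ be smooth and supported in $I_j$, with integral one. Put $M=I+\int v'v'^T\,dy$. By the spanning property, some linear combination $c(y)$ of the $\beta_j$ satisfies $\int c\,vv^T\,dy=M/3$. Define

$$F_0=\tfrac12|z|^2+\chi(x)\Big(\sum_j\beta_j(y)\Phi_j(\omega_j\cdot z_x)+c(y)\,z_0\,x\cdot z_x\Big).$$

Here $0\le\chi\le1$ is a smooth cutoff that equals one near $0$, with support in $\Omega$ so small that $|x|\max|c|\le1/2$ on it. Then $F_0$ satisfies (1.2) with $\lambda=1/2$.

Multiply $U$ by $\chi$ and put $g_0=U\cdot v$. For $\psi$ supported near $0$,

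$$E_0'(g_0)[\psi\cdot v]=\int\Big(\nabla U:\nabla\psi+\sum_j\Phi_j'(v_j\cdot\partial_{\omega_j}U)\,v_j\cdot\partial_{\omega_j}\psi\Big)dx+\int\Big(1+\tfrac13x\cdot\nabla\Big)(\psi^TMU)\,dx .$$

The first integral vanishes by (5.1), and the second by integration by parts. Condition (a) of Lemma 5.3 also holds, since $U$ is Lipschitz and smooth away from $0$. The lemma gives a smooth integrand $F=F_0-fz_0$ satisfying (1.2), with a unique minimizer $g$ of rank at most $r$. Near $x=0$ we have $\int gv_1\,dy=|x|$, where $v_1$ now denotes the first component of $v$. Hence $g$ is in neither $C^1$ nor $H^3$.

For a general partition, take $x$ from a group with $d_n\ge3$ and $y$ from another group. Call the remaining coordinates $x'$, and add $\frac12|\nabla_{x'}w|^2$ to the integrand. If $w$ has canonical rank at most $r$, or Tucker rank at most $(r,\dots,r)$, then almost every slice $w(\cdot,\cdot,x')$ has rank at most $r$. Integrating (5.9) over $x'$ shows that $g$, extended as a constant in $x'$, is the only minimizer. □

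The distance condition in Theorem 4.2 is needed for uniform bounds even when all variables are separated.

**Corollary 5.5** *For the partition $(1,1,1,1)$ and $r\ge r_*$, there is a smooth integrand satisfying (1.2) with the following property. Any minimizers $g_k$ of Tucker rank at most $(k,k,k,r)$ are smooth, but $\|g_k\|_3\to\infty$ as $k\to\infty$.*

*Proof* Use the integrand on $\mathbb T^3\times\mathbb T$ just constructed. Each $g_k$ is smooth by Theorem 5.1, and it has rank at most $r$ with respect to the groups $x$ and $y$. Comparison with Fourier truncations of $g$ in $x$ shows that $E(g_k)\to E(g)$. By (5.9), $g_k\to g$ in $H^1$. Since $g\notin H^3$, no subsequence is bounded in $H^3$. □

## 6 Measurable Coefficients

Finally, consider

$$E(w)=\int\big(\tfrac12A(x)\nabla w\cdot\nabla w+\tfrac12w^2-fw\big)\,dx, \tag{6.1}$$

where $f$ is smooth and $A$ is symmetric, bounded, measurable, and uniformly positive definite. The unconstrained minimizer is Hölder continuous by the De Giorgi–Nash theorem.

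In the counterexample below, we prescribe a gradient and a flux and then read off the coefficients. This is a known device for elliptic systems [19]. An irregular solution with two real components in three dimensions was given by Frehse [10]. The additional task here is to obtain the flux from one scalar equation.

**Theorem 6.1** (i) *Let $g$ be stationary for (6.1). If for each $n$ either $d_n\le2$ or $\dim\mathcal U_n(g)\le1$, then $g$ is Hölder continuous.*

(ii) *If some $d_n\ge3$, there are $A$ and $f$ such that (6.1) has a unique minimizer of canonical rank at most two, and this minimizer is unbounded.*

*Proof* (i) The vector $U$ from the proof of Theorem 5.1 solves a linear uniformly elliptic system with bounded coefficients and a bounded right-hand side. Apply the theorem of Morrey or that of De Giorgi and Nash.

(ii) As in Theorem 5.4, it suffices to treat $\mathbb T^3\times\mathbb T$. For $0<|x|\le1$, put $\omega=x/|x|$ and

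$$U=|x|^{-5/4}(x_1,x_2),\qquad v=\sqrt2\,(\cos y,\sin y).$$

The map $U$ is unbounded and belongs to $H^1(\Omega)$. The rows of $\nabla U$ are $|x|^{-5/4}(e_\alpha-\frac54\omega_\alpha\omega)$, $\alpha=1,2$. Since $I-\frac54\omega\omega^T$ is invertible, both singular values of $\nabla U$ are comparable to $|x|^{-5/4}$.

Let $S$ be the matrix with rows

$$S_\alpha=|x|^{-5/4}\big(e_\alpha+\tfrac53\omega_\alpha\omega\big)+\tfrac8{11}U_\alpha x .$$

The first term is divergence free, and $\operatorname{div}(U_\alpha x)=\frac{11}4U_\alpha$. Hence $\operatorname{div}S=2U$. This also holds across the origin, because $|S|=o(|x|^{-2})$. Furthermore,

$$S:\nabla U=|x|^{-5/2}\big(2-\tfrac53(\omega_1^2+\omega_2^2)\big)-\tfrac2{11}|U|^2\ge\tfrac5{33}|x|^{-5/2}.$$

Put $\zeta=\nabla_x(U\cdot v)=(\nabla U)^Tv$. There is a complex function $\kappa(x)=O(|x|^{-5/2})$ such that

$$S^Tv\cdot\zeta=S:\nabla U+\operatorname{Re}(\kappa e^{2iy}).$$

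With the pseudoinverse $(\nabla U)^+$, define

$$\vartheta=S^Tv-\tfrac1{\sqrt2}(\nabla U)^+\big(\operatorname{Re}(\kappa e^{3iy}),\ \operatorname{Im}(\kappa e^{3iy})\big)^T .$$

The correction cancels the oscillating term, and it is orthogonal in $y$ to the components of $v$. Thus

$$\vartheta\cdot\zeta=S:\nabla U,\qquad\int v\vartheta^T\,dy=S,\qquad|\vartheta|\le C|x|^{-5/4}.$$

The symmetric matrix

$$A_0=I-\frac{\zeta\zeta^T}{|\zeta|^2}+\frac{\vartheta\vartheta^T}{\vartheta\cdot\zeta}$$

satisfies $A_0\zeta=\vartheta$. It is bounded and uniformly positive definite, since the pairs $|x|^{5/4}(\zeta,\vartheta)$ lie in a compact set on which the inner product is positive.

Take a smooth cutoff $0\le\chi\le1$, supported in $\Omega$ and equal to one near $0$. Set $g_0=\chi U\cdot v$ and

$$F_0=\tfrac12\Big(z_0^2+\big(\chi A_0+(1-\chi)I\big)z_x\cdot z_x+z_y^2\Big).$$

For $\psi$ supported near $0$,

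$$E_0'(g_0)[\psi\cdot v]=\int(S:\nabla\psi+2U\cdot\psi)\,dx=0.$$

The flux $\nabla_zF_0(\cdot,Dg_0)$ is smooth for $x\ne0$. Near $x=0$ it equals $(g_0,\vartheta,\partial_yg_0)$, a trigonometric polynomial in $y$ with coefficients in $L^2$. Lemma 5.3 completes the proof. □

## 7 Conclusion

For smooth, uniformly convex scalar integrals of quadratic growth on a torus, a rank constraint preserves regularity once the approximation is accurate enough. The bounds hold for all stationary points in that neighborhood and do not deteriorate as ranks grow or singular values become small. Outside the neighborhood, the constraint can produce the singularities known from elliptic systems. The threshold is the same as for systems, three variables, but here they are counted within one tensor factor.

Two limitations remain. The rank $r_*$ comes from a compactness argument, and we do not know the smallest rank at which a smooth integrand can have a singular minimizer. Also, the rank-independent estimates use Fourier multipliers, so they do not cover regularity up to a boundary.
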